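# GENERALIZATION BOUNDS FOR CANONICALIZATION AND GROUP AVERAGING: A SHORT PROOF BY RESAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Canonicalization and group averaging turn polynomials on the sphere into invariant models. Tahmasebi and Jegelka bounded the least-squares error of both models using the matrix Bernstein inequality. This paper gives a short proof that invokes no concentration theorem and no trace inequality. Its main step expands a power of an empirical mean into products of contractions and counts the distinct factors in each product. The estimators, noise assumptions and rates are unchanged, and the constants are explicit. The original statement leaves its sample size requirement implicit. For group averaging, we cover the range used in the original proof. For canonicalization, we show that the bound is false in the corresponding range, and we prove it under a corrected requirement. For canonicalization by sorting, this requirement is sharp up to logarithmic factors.

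## 1 INTRODUCTION

A learner who knows that the target function is invariant under a group can build this knowledge into the model. Group averaging does so by averaging a base function over each orbit. Canonicalization evaluates the base function at one chosen point of each orbit.

Tahmasebi & Jegelka (2025, Theorem 6) compare the two methods when the base functions are polynomials on the sphere. (All references to their paper are to its review version.) For each method, they bound the least-squares error by a variance term, proportional to the dimension of the model, plus an approximation term. The hard step is to show that no function in the model is much smaller on the sample than on the sphere. Their proof obtains this from matrix concentration, as does the shortest earlier argument known to us, that of Cohen et al. (2013). This raises a question:

> Can these bounds be proved from first principles, with no loss in the rate or the sample size?

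They can. Let $\bar X$ be the empirical Gram matrix, suitably scaled. Then $(I-\bar X)^n$ is an average of products of contractions, each contraction coming from one sample point. The first occurrence of a point in a product shrinks the product in mean square, and later occurrences cannot enlarge it. A typical product contains many distinct points. Hence $(I-\bar X)^n$ is small, and $\bar X$ has no small eigenvalue.

One qualification is necessary. The original theorem states no condition on the sample size $n$, but its proof assumes $n\gtrsim q\log q$ for a model of dimension $q$. That proof treats group averaging and describes canonicalization as similar. The canonicalization bound is in fact false under this condition alone, so it cannot be proved exactly as printed.

The contributions are as follows:

- We prove the required lower bound on the Gram matrix using only Jensen's and Markov's inequalities (Lemma 1).
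- We deduce both generalization bounds for every finite orthogonal group and every measurable canonicalization (Theorem 2). Appendices A–C contain the entire proof.
- Separately, we evaluate the sample size condition and show why the correction is needed (Propositions 3 and 4).

## 2 RELATED WORK

The gain from group averaging in kernel regression was quantified by Bietti et al. (2021) and Tahmasebi & Jegelka (2023). The comparison with canonicalization and the notion of alignment are due to Tahmasebi & Jegelka (2025). Sverdlov et al. (2026) give a later comparison for Lipschitz models.

The closest analysis of least squares is that of Cohen et al. (2013). They use the parameter $K$ defined below, compare empirical and population norms by the matrix Chernoff inequality, and then analyze the normal equations. We keep their parameter and the reduction to a norm comparison (see also Baraud, 2002). We combine these with the textbook projection argument for fixed designs (Györfi et al., 2002, Chapter 11).

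The norm comparison itself is known, with better constants than ours. Its proofs use the noncommutative Khintchine inequality (Rudelson, 1999), the Golden–Thompson inequality (Ahlswede & Winter, 2002; Oliveira, 2010), Lieb's concavity theorem (Tropp, 2012), or exchangeable pairs and a mean value trace inequality (Mackey et al., 2014). The elementary account of Tropp (2016) proves a trace inequality, derives a matrix Khintchine inequality, and then symmetrizes. Our argument needs none of these steps, although it controls only the lower tail. The methods of Srivastava & Vershynin (2013) and Koltchinskii & Mendelson (2015) use moment or small-ball constants, which for polynomials deteriorate with the degree.

The one-step contraction in our proof comes from the analysis of the randomized Kaczmarz method (Strohmer & Vershynin, 2009). Huang et al. (2022) study products of random contractions more generally, and resampling with replacement is the bootstrap of Efron (1979). We have not found an earlier proof that combines these ideas to bound the smallest eigenvalue of a sum.

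On an interval, polynomial least squares with uniform samples needs roughly quadratic oversampling (Cohen et al., 2013; Xu & Zhang, 2024). Quadratic bounds on $K$ are also known for Euclidean domains (Dolbeault & Cohen, 2022). Propositions 3 and 4 show that canonicalization creates the same boundary effect on the sphere.

## 3 PROBLEM STATEMENT

Let $d\ge2$, let $\mu$ be the uniform probability measure on $S^{d-1}$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

The data are $y_i=f^\star(x_i)+\epsilon_i$ for $i\in[n]$, where the $x_i$ are i.i.d. with law $\mu$. Given the inputs, the $\epsilon_i$ are independent and centered, with variance at most $\sigma^2$. The empirical risk minimization (ERM) estimator over a class minimizes $\sum_i(f(x_i)-y_i)^2$ over that class.

### 3.1 Learning with Invariances

A finite group $G\subset O(d)$ is given, and $f^\star(gx)=f^\star(x)$ for all $g\in G$. The base class $\mathcal F^k$, for $k\ge1$, consists of the polynomials of degree at most $k$ restricted to the sphere. Let $Y_{d,\ell}$ be the space of spherical harmonics of degree $\ell$, and let $Y^G_{d,\ell}$ be its $G$-invariant subspace. Set

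$$p:=\sum_{\ell=0}^k\dim Y_{d,\ell},\qquad p_G:=\sum_{\ell=0}^k\dim Y^G_{d,\ell}.$$

### 3.2 Group Averaging

The estimator $\widehat f_{\rm GA}$ is the ERM estimator over

$$\mathcal F^k_{\rm GA}:=\Big\{x\mapsto\frac1{|G|}\sum_{g\in G}f(gx):f\in\mathcal F^k\Big\}.$$

### 3.3 Canonicalization

A canonicalization is a measurable map $\pi$ that is constant on orbits and satisfies $\pi(x)\in Gx$. The estimator $\widehat f_{\rm CAN}$ is the ERM estimator over

$$\mathcal F^k_{\rm CAN}:=\{f\circ\pi:f\in\mathcal F^k\}.$$

The standard example is *sorting*, where $G$ is the group of all coordinate permutations and $\pi$ lists the coordinates in increasing order.

### 3.4 Setup and Assumptions

As in the original theorem, $f^\star\in H^s(S^{d-1})$ with $s>(d-1)/2$, and $f^\star$ is *$\beta$-aligned* for some $\beta\ge s$. Alignment means that, for a constant $A$,

$$\min_{f\in\mathcal F^k_{\rm CAN}}\|f-f^\star\|\le Ak^{-\beta}\qquad\text{for all }k\ge1.\tag{1}$$

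For a space $V$ of bounded functions with orthonormal basis $\phi=(\phi_1,\dots,\phi_q)$, define

$$K(V):=\sup_x|\phi(x)|^2=\max_{0\ne f\in V}\frac{\sup_xf(x)^2}{\|f\|^2}.\tag{2}$$

The two expressions agree by Cauchy–Schwarz. We write $K_{\rm GA}(k)$ and $K_{\rm CAN}(k)$ for the values on the two invariant classes. Both are finite (Appendix A).

## 4 MAIN RESULTS

### 4.1 Warm-Up: A Lower Bound by Resampling

**Lemma 1** (Smallest eigenvalue)**.** *Let $X_1,\dots,X_n$ be i.i.d. symmetric $q\times q$ matrices with $0\preceq X_i\preceq I$ and $\mathbb EX_i\succeq aI$, where $0<a\le1$. Then the smallest eigenvalue $\lambda$ of $\bar X=\frac1n\sum_iX_i$ satisfies*

$$\mathbb P(\lambda\le a/9)\le q\,e^{-an/4}.$$

Appendix B contains the proof.

### 4.2 Generalization and Sample Complexity

**Theorem 2** (Generalization bounds)**.** *In the setting of Section 3, let $0<\delta<1$.*

- *If $n\ge4K_{\rm CAN}(k)\log(2p/\delta)$, then with probability at least $1-\delta$ the estimator $\widehat f_{\rm CAN}$ is unique and*

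$$\|\widehat f_{\rm CAN}-f^\star\|^2\le\frac{19}{\delta}\Big(\frac{\sigma^2p}{n}+A^2k^{-2\beta}\Big).\tag{3}$$

- *If $n\ge4K_{\rm GA}(k)\log(2p_G/\delta)$, then with probability at least $1-\delta$ the estimator $\widehat f_{\rm GA}$ is unique and*

$$\|\widehat f_{\rm GA}-f^\star\|^2\le\frac{19}{\delta}\Big(\frac{\sigma^2p_G}{n}+\|f^\star\|_{H^s}^2k^{-2s}\Big).\tag{4}$$

Appendix C contains the proof. With $\delta=1/20$, the two bounds hold simultaneously with probability at least $90\%$. They are inequalities (13) and (14) of Tahmasebi & Jegelka (2025).

The rest of this section interprets the conditions on $n$ and is not used to prove Theorem 2. Call $\pi$ *convex* if the closure $\Omega$ of its image is the intersection of the sphere with a convex cone, and $\pi(x)=x$ for almost every $x\in\Omega$. Sorting is convex.

**Proposition 3** (Size of the thresholds)**.** *With implied constants depending only on $d$ and $|G|$:*

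*(a) $K_{\rm GA}(k)\le p\lesssim p_G$.*

*(b) If $\pi$ is convex, then $K_{\rm CAN}(k)\lesssim k^{2(d-1)}$.*

*(c) For sorting, $K_{\rm CAN}(k)\asymp k^{2(d-1)}\asymp p^2$.*

Appendix D contains the proof. By (a), for fixed $\delta$ the bound (4) holds once $n\gtrsim p_G\log(2p_G)$, which is the range of the original proof. For sorting, Theorem 2 asks for $n\gtrsim p^2\log p$. Only logarithmic factors can be removed from this requirement.

**Proposition 4** (Failure below the threshold)**.** *Let $\pi$ be sorting, let $f^\star=0$, and let the noise be standard Gaussian and independent of the inputs. There is $c=c(d)>0$ such that, for all large $k$ and all*

$$p\le n\le c\,(k/\log k)^{2(d-1)},$$

*the estimator $\widehat f_{\rm CAN}$ is almost surely unique and $\mathbb P\big(\|\widehat f_{\rm CAN}-f^\star\|^2\ge ck^2\big)\ge1/4$.*

Appendix E contains the proof. Throughout this range, $\sigma^2p/n+k^{-2\beta}\le2$. The range includes $n=\lceil Cp\log p\rceil$ for every fixed $C>0$ and all large $k$. Thus $n\gtrsim p\log p$ does not imply the canonicalization bound. The original argument does not transfer because spherical harmonics cease to be orthonormal after composition with $\pi$.

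*Remark 5.* For convex $\pi$, the correction preserves the phase transition between the two upper bounds found by Tahmasebi & Jegelka (2025, Corollary 7). Their critical sample size is at least of order $\sigma^2k^{2s+d-1}$. Since $2s>d-1$, for fixed $\sigma>0$ this grows faster than $k^{2(d-1)}\log k$. For large $k$, Theorem 2 therefore applies on both sides of the transition.

## 5 CONCLUSION

Both generalization bounds follow from a count of distinct factors in a random product and one orthogonal projection. The group and the canonicalization enter only through the dimension, the approximation error and $K$. The last quantity reveals a further difference between the methods. Group averaging is stable with a nearly linear number of samples in the model dimension, whereas sorting needs a nearly quadratic number.

## REFERENCES

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48:569–579, 2002.

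Y. Baraud. Model selection for regression on a random design. *ESAIM Probab. Stat.*, 6:127–146, 2002.

A. Bietti, L. Venturi, and J. Bruna. On the sample complexity of learning under geometric stability. In *NeurIPS*, 2021.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013. Corrected version: arXiv:1111.4422.

M. Dolbeault and A. Cohen. Optimal sampling and Christoffel functions on general domains. *Constr. Approx.*, 2022.

B. Efron. Bootstrap methods: another look at the jackknife. *Ann. Statist.*, 7:1–26, 1979.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward. Matrix concentration for products. *Found. Comput. Math.*, 2022. arXiv:2003.05437.

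V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015. arXiv:1312.3580.

L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 2014.

R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 15:203–212, 2010.

M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 164:60–72, 1999.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013. arXiv:1106.2775.

T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15:262–278, 2009.

Y. Sverdlov, B. Friedman, S. Hordan, and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.

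B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. In *NeurIPS*, 2023.

B. Tahmasebi and S. Jegelka. Generalization bounds for canonicalization: a comparative study with group averaging. In *ICLR*, 2025.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012. arXiv:1004.4389.

J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 2016. arXiv:1506.04711.

V. S. Videnskii. Extremal estimate for the derivative of a trigonometric polynomial on an interval shorter than its period. *Dokl. Akad. Nauk SSSR*, 130:13–16, 1960.

Z. Xu and X. Zhang. Stability of least squares approximation under random sampling. arXiv:2407.10221, 2024.

## A BACKGROUND ON SPHERICAL HARMONICS

The space $L^2(\mu)$ is the orthogonal sum of the spaces $Y_{d,\ell}$, each of which is preserved by $O(d)$. Moreover, $\mathcal F^k=\bigoplus_{\ell\le k}Y_{d,\ell}$ and $p\asymp k^{d-1}$. If $f_\ell$ denotes the component of $f$ in $Y_{d,\ell}$, the Sobolev norm is given by

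$$\|f\|_{H^s}^2=\sum_{\ell\ge0}\big(1+\ell^s(\ell+d-2)^s\big)\|f_\ell\|^2.$$

**Group averaging.** Averaging maps $Y_{d,\ell}$ onto $Y^G_{d,\ell}$, so $\mathcal F^k_{\rm GA}=\bigoplus_{\ell\le k}Y^G_{d,\ell}$ has dimension $p_G$. Each $f^\star_\ell$ is invariant, by uniqueness of the decomposition. Therefore

$$\min_{f\in\mathcal F^k_{\rm GA}}\|f-f^\star\|^2=\sum_{\ell>k}\|f^\star_\ell\|^2\le k^{-2s}\|f^\star\|_{H^s}^2.\tag{5}$$

**Canonicalization.** A nonzero $f\in\mathcal F^k$ is real analytic on the connected sphere, so its zero set is null. Finitely many translates of this set cover the zero set of $f\circ\pi$, which is thus also null. Hence $\mathcal F^k_{\rm CAN}$ has dimension $p$, and $\|\cdot\|$ is a norm on it.

Both classes are finite-dimensional and consist of bounded functions, so (2) is finite for both.

## B PROOF OF LEMMA 1

*Proof.* Since $0\preceq X_i\preceq I$, we have $(I-X_i)^2\preceq I-X_i$. Thus, for every vector $v$,

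$$|(I-X_i)v|^2\le|v|^2-v^\top X_iv\le|v|^2.\tag{6}$$

For a word $w=(i_1,\dots,i_n)\in[n]^n$, let $D(w)$ be the number of its distinct letters, and put

$$M_w:=(I-X_{i_n})\cdots(I-X_{i_1}).$$

Fix $w$ and build $M_w$ from $I$ one factor at a time, applying (6) to each column. When a letter first occurs, its matrix is independent of the product built so far, so the expected squared Frobenius norm is multiplied by at most $1-a$. When a letter repeats, the norm does not increase. Therefore

$$\mathbb E\|M_w\|_F^2\le q\,(1-a)^{D(w)}.\tag{7}$$

Now let $w$ be uniform on $[n]^n$ and independent of the matrices. Expanding the power gives $(I-\bar X)^n=\mathbb E_wM_w$. By Jensen's inequality,

$$(1-\lambda)^{2n}\le\|(I-\bar X)^n\|_F^2\le\mathbb E_w\|M_w\|_F^2.\tag{8}$$

Whatever the earlier letters are, the $t$-th letter is new with probability at least $(n-t+1)/n$. Combining this with (7) and (8) gives

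$$\mathbb E(1-\lambda)^{2n}\le q\,\mathbb E_w(1-a)^{D(w)}\le q\prod_{t=1}^n\Big(1-a\,\frac{n-t+1}{n}\Big)\le q\,e^{-an/2}.$$

Finally, $(1-a/9)^{-1}\le1+a/8\le e^{a/8}$. So $\lambda\le a/9$ implies $(1-\lambda)^{2n}\ge e^{-an/4}$, and Markov's inequality gives the claim. □

## C PROOF OF THEOREM 2

*Proof.* Let $V$ be either class. Denote its dimension by $q$, let $\phi$ be an orthonormal basis, and put $K=K(V)$. For any function $f$, write $Sf=(f(x_1),\dots,f(x_n))$.

The matrices $X_i=\phi(x_i)\phi(x_i)^\top/K$ satisfy $0\preceq X_i\preceq I$ and $\mathbb EX_i=I/K$. If $f=v^\top\phi$, then $\|f\|=|v|$ and $|Sf|^2=nK\,v^\top\bar Xv$. By Lemma 1 and the assumption on $n$, with probability at least $1-\delta/2$,

$$\|f\|^2\le\frac9n|Sf|^2\qquad\text{for all }f\in V.\tag{9}$$

On this event $S$ is injective on $V$, so the ERM estimator $\widehat f$ is unique.

Let $h$ be the $L^2$ projection of $f^\star$ onto $V$, and put $r=f^\star-h$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $SV$. It depends only on the inputs and has rank at most $q$. By the definition of least squares, $S\widehat f=Py$, so $S(\widehat f-h)=P(Sr+\epsilon)$. Given the inputs, $\epsilon$ is centered with covariance at most $\sigma^2I$. Hence

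$$\mathbb E|S(\widehat f-h)|^2=\mathbb E|PSr|^2+\mathbb E|P\epsilon|^2\le n\|r\|^2+\sigma^2q.$$

By Markov's inequality, $|S(\widehat f-h)|^2\le\frac2\delta(n\|r\|^2+\sigma^2q)$ with probability at least $1-\delta/2$. When this and (9) both hold,

$$\|\widehat f-f^\star\|^2=\|r\|^2+\|\widehat f-h\|^2\le\frac{19}{\delta}\Big(\frac{\sigma^2q}{n}+\|r\|^2\Big).$$

For canonicalization, $q=p$ and (1) gives (3). For group averaging, $q=p_G$ and (5) gives (4). □

*Remark 6.* Covariance estimates are sometimes stated under the weaker hypothesis $\mathbb E[|z|^2zz^\top]\preceq\kappa I$, where $z=\phi(x)$. The same proof covers this case. Take $X=zz^\top/(\kappa+|z|^2)$. For a unit vector $v$, Cauchy–Schwarz gives

$$1=\big(\mathbb E(v^\top z)^2\big)^2\le\mathbb E[v^\top Xv]\;\mathbb E\big[(v^\top z)^2(\kappa+|z|^2)\big]\le2\kappa\,\mathbb E[v^\top Xv].$$

Lemma 1 applies with $a=1/(2\kappa)$. Since $zz^\top\succeq\kappa X$, it yields (9) with $18$ in place of $9$. Theorem 2 then holds with $8\kappa$ in place of $4K$ and $37$ in place of $19$.

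## D PROOF OF PROPOSITION 3

*Proof.* **(a)** For the full space $\mathcal F^k$, the function $|\phi(x)|^2$ does not depend on the choice of orthonormal basis. It is therefore rotation invariant, and so equals its mean $p$. Since $\mathcal F^k_{\rm GA}\subseteq\mathcal F^k$, formula (2) gives $K_{\rm GA}(k)\le p$.

The second inequality is a classical observation from invariant theory. The $j$-th coordinate of $x$ is a root of the monic polynomial $\prod_{g\in G}(T-(gx)_j)$, whose coefficients are homogeneous invariants. Reducing by these relations writes every polynomial of degree at most $k$ as a combination of the $|G|^d$ monomials with all exponents below $|G|$. The coefficients are invariants of degree at most $k$. Thus $p\le|G|^dp_G$.

**(b)** We use the following inequality of Videnskii (1960); see also Borwein & Erdélyi (1995, Section 5.1). If $T$ is a real trigonometric polynomial of degree at most $k$ and $J$ is an interval of length $0<\rho\le\pi/2$, then

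$$\max_J|T'|\le2k^2\cot(\rho/4)\max_J|T|.$$

The translates of $\Omega$ cover the sphere, so $\mu(\Omega)\ge1/|G|$. Choose $\rho$ so that a cap of geodesic radius $\rho$ has measure $1/(2|G|)$. Let $f\in\mathcal F^k$, and suppose that $|f|$ attains its maximum $M$ over $\Omega$ at $x$.

The points of $\Omega\setminus\{-x\}$ at distance at least $\rho$ from $x$ have measure at least $1/(2|G|)$. By convexity, the shortest arcs from $x$ to these points lie in $\Omega$. In polar coordinates about $x$, it follows that at least a fraction $1/(2|G|)$ of all directions begin an arc of length $\rho$ inside $\Omega$.

Along each such arc, $f$ is a trigonometric polynomial of degree at most $k$. Hence $|f|\ge M/2$ up to distance $\tau=\tan(\rho/4)/(4k^2)$ from $x$. Consequently,

$$\|f\circ\pi\|^2\ge\int_\Omega f^2\,d\mu\gtrsim M^2\tau^{d-1}\gtrsim M^2k^{-2(d-1)}.$$

Since $\sup|f\circ\pi|\le M$, the claim follows from (2).

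**(c)** By (b), only the lower bound remains. Let $m=\lceil k/(d-1)\rceil$. The orthonormal Legendre polynomials $L_j$ on $[0,1]$ satisfy $L_j(0)^2=2j+1$. So $Q=m^{-2}\sum_{j=0}^{m-1}L_j(0)L_j$ has degree $m-1$, with $Q(0)=1$ and $\int_0^1Q^2=m^{-2}$. Define

$$u=\frac{\mathbf 1^\top\pi(x)}{\sqrt d},\qquad t_j=\frac{\pi(x)_{j+1}-\pi(x)_j}{2}\in[0,1],\qquad f(x)=u\prod_{j=1}^{d-1}Q(t_j).$$

Then $f(\mathbf 1/\sqrt d)=1$, and $f\in\mathcal F^k_{\rm CAN}$ because $1+(d-1)(m-1)\le k$.

Fix an ordering of the coordinates and a sign of $u$. On the corresponding part of the sphere, $t=(t_1,\dots,t_{d-1})$ is a linear coordinate system for the projection of $x$ onto $\mathbf 1^\perp$. The surface measure there is a constant multiple of $dt/|u|$. Summing over the $2\,d!$ parts and using $|u|\le1$ gives

$$\|f\|^2\lesssim\int_{[0,1]^{d-1}}\prod_jQ(t_j)^2\,dt=m^{-2(d-1)}.$$

By (2), $K_{\rm CAN}(k)\gtrsim k^{2(d-1)}$. □

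## E PROOF OF PROPOSITION 4

*Proof.* Nonzero members of $\mathcal F^k_{\rm CAN}$ have null zero sets (Appendix A). So each new input almost surely lowers the dimension of the subspace vanishing at all previous inputs, until that dimension is zero. As $n\ge p$, the estimator $\widehat f=\widehat f_{\rm CAN}$ is almost surely unique.

Put $L=\lceil d\log_2k\rceil$ and $m=\lfloor k/L\rfloor$. For small $c$ and large $k$, Proposition 3(c) gives $n\le K_{\rm CAN}(m)/8$. Choose $f\in\mathcal F^m_{\rm CAN}$ with $\sup|f|=1$ and $\|f\|^2=1/K_{\rm CAN}(m)$. With $S$ as in Appendix C, we have $\mathbb E|Sf|^2\le1/8$. Hence $|Sf|^2\le1/4$ with probability at least $1/2$.

Condition on such inputs. The power $h=f^L$ belongs to $\mathcal F^k_{\rm CAN}$ and has $\sup|h|=1$, so

$$|Sh|\le|Sf|^L\le2^{-L},\qquad\|h\|^2\ge1/K_{\rm CAN}(k).$$

The estimator is linear in the labels, so $\langle\widehat f,h\rangle=b^\top y$ for a vector $b$ that depends only on the inputs. The labels $y=Sh$ would produce $\widehat f=h$. Therefore $\|h\|^2=b^\top Sh\le2^{-L}|b|$.

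The actual labels are independent standard Gaussians, so $|b^\top y|\ge|b|/2$ with conditional probability at least $1/2$. On that event,

$$\|\widehat f\|^2\ge\frac{|b|^2}{4\|h\|^2}\ge4^{L-1}\|h\|^2\ge\frac{k^{2d}}{4K_{\rm CAN}(k)}\gtrsim k^2,$$

where the last step uses Proposition 3(b). The overall probability is at least $1/4$, and decreasing $c$ if necessary gives the claim. □
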